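# Second-Order Point-Based Value Iteration for Dynamic Sensor Selection in Linear-Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing which sensors a Kalman filter should read over an infinite horizon is a dynamic program on the cone of $n\times n$ covariance matrices. For Schur stable systems with discount factor $\beta$, Hibbard, Tuggle and Tanaka approximate this program on a mesh of resolution $\epsilon$ and state an error bound of order $\epsilon/(1-\beta)^2$. We give a value iteration on the same lattice whose value function and stationary policy have error $O(\epsilon^2/(1-\beta))$ on bounded sets of initial covariances. The constant depends on the system, but is uniform over discount factors bounded away from zero. Stability is not needed. We assume positive definite noise covariances and the existence of one schedule with bounded error, and we impose no hard constraint on the covariance. The number of mesh points needed for accuracy $\delta$ falls from order $\delta^{-n(n+1)/2}$ to order $\delta^{-n(n+1)/4}$. We also prove that no method which certifies its values by stored sensor schedules has a smaller exponent, even on stable systems with $O(\log(1/\delta))$ sensors.

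## I. Introduction

We study how accurately the infinite-horizon sensor selection problem for a linear-Gaussian system can be solved with a finite table. The problem arises when sensors are costly or cannot all be read at once. Its state is the error covariance of the Kalman filter, which has $d=n(n+1)/2$ free entries.

Convex relaxations [6] and greedy rules [7] scale well, but cannot in general be tuned to a prescribed accuracy. Tree pruning [2], [3] can be. Its error bounds are linear in the pruning tolerance, and are uniform in the horizon provided that the optimal covariance stays bounded. Conditions for the existence of a bounded schedule are given in [5]. When one exists, periodic schedules approach the optimal average cost [4].

The closest work is that of Hibbard, Tuggle and Tanaka [1]. They impose a trace bound, round each covariance upward to a lattice of spacing $\epsilon$, and state the error bound $2\epsilon n^2/(1-\beta)^2$ for Schur stable systems. They ask for tighter bounds and more economical meshes. The first-order dependence on $\epsilon$ is inherent in their rounding (Remark 2).

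We round the *gradient* of the value function instead, after adding to that function a multiple of $\log\det P$. The added term makes every Bellman backup strongly concave, so rounding costs only $O(\epsilon^2)$. It also localizes the table entries that a backup needs. For positive definite noise covariances, and whenever a bounded schedule exists, we obtain the following for the unconstrained problem.

- The value function and the greedy policy have error $O(\epsilon^2/(1-\beta))$ on bounded sets, uniformly for $\beta$ bounded away from zero. The dynamics may be unstable, and boundedness of the resulting covariance is proved rather than assumed. A bound for the average cost follows (Theorems 1 and 2).
- A sweep takes time linear in the mesh size if the dynamics matrix is invertible, and at most its power $3/2$ otherwise (Proposition 5).
- The exponent $d/2$ is optimal among methods that store schedules, already with logarithmically many sensors (Theorem 3).

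Several ingredients come from earlier work. Storing tangent planes is standard in point-based value iteration [8]. The exponent $d/2$ for *representing* a convex function goes back to Dudley [9]. Expansions in affine functions plus a fixed quadratic underlie the max-plus methods of [10], [11], for which the exponent $d/2$ is shown to be necessary in [12]. Adding a potential to the value function is cost shaping [14], and the Riccati contraction behind Lemma 2 is due to Bougerol [13]. Our contribution is the iteration that combines these ideas, its analysis uniformly in $\beta$ without stability, and a lower bound that holds even when the exact cost functions of schedules are stored.

### Notation

We write $\mathbb S^n_+$ for the positive semidefinite matrices and $\mathbb S^n_+(\gamma)$ for those of trace at most $\gamma$. For symmetric matrices, $\langle X,Y\rangle=\operatorname{Tr}(XY)$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Monotonicity refers to the order $\preceq$. Along trajectories, $p_t=\operatorname{Tr}P_t$ and $p'_t=\operatorname{Tr}P'_t$.

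## II. Problem formulation

Consider the system
$$x_{t+1}=Ax_t+w_t,\qquad y_{t+1}=C_{S_t}x_{t+1}+v_{t+1},$$
where $x_0\sim\mathcal N(0,P_0)$, $w_t\sim\mathcal N(0,W)$ and $v_{t+1}\sim\mathcal N(0,V_{S_t})$ are independent. The selection $S_t$ belongs to a finite family $\mathcal S$ of allowed sensor subsets and has price $g(S_t)\in[0,\bar g]$. Throughout, $W\succ0$ and $V_S\succ0$.

With $\Lambda_S=C_S^\top V_S^{-1}C_S$, the error covariance obeys $P_{t+1}=f(P_t,S_t)$, where
$$f(P,S)=\big(M(P)^{-1}+\Lambda_S\big)^{-1},\qquad M(P)=APA^\top+W.$$
The stage cost is $c(P,S)=\operatorname{Tr}P+g(S)$. For a schedule $\sigma=(S_0,S_1,\dots)$ in $\mathcal S$, define
$$J_\sigma(P_0)=\sum_{t\ge0}\beta^tc(P_t,S_t),\qquad J^*=\inf_\sigma J_\sigma .\tag{1}$$
This is problem (6) of [1]. The trace-constrained version that [1] adopts for tractability is discussed in Remark 1.

**Assumption 1.** Some schedule keeps $P_t$ bounded when $P_0=I$.

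The assumption holds if $A$ is Schur stable, or if $(A,C_S)$ is detectable for some $S\in\mathcal S$.

Fix $\gamma>0$ and $\beta_0\in(0,1)$. We consider $P_0\in\mathbb S^n_+(\gamma)$ and $\beta\in[\beta_0,1)$. Constants, including those in $O(\cdot)$, may depend on the system, $\gamma$ and $\beta_0$. They do not depend on $\beta$, $\epsilon$ or the iteration count. Put
$$\underline p=\Big(\|W^{-1}\|+\max_S\|\Lambda_S\|\Big)^{-1},\quad \underline P=\underline pI,\quad \omega=\|W^{-1/2}A\|^2,\quad \theta(P)=\frac{\omega\operatorname{Tr}P}{1+\omega\operatorname{Tr}P}.$$
Then $f(P,S)\succeq\underline P$. Since $APA^\top\preceq\omega(\operatorname{Tr}P)W$, we also have
$$APA^\top\preceq\theta(P)M(P),\qquad A^\top M(P)^{-1}A\preceq\theta(P)P^{-1},\tag{2}$$
where the second inequality is an equivalent form of the first for $P\succ0$.

**Lemma 1.** If $P'\preceq(1+e)P$ with $e\ge0$, then $f(P',S)\preceq(1+\theta(P)e)f(P,S)$.

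*Proof.* By (2), $M(P')\preceq sM(P)$ with $s=1+\theta(P)e\ge1$. Hence $M(P')^{-1}+\Lambda_S\succeq s^{-1}(M(P)^{-1}+\Lambda_S)$. ∎

In particular, $f$ is monotone, and the schedule of Assumption 1 is bounded from every initial covariance. Let $\bar c$ bound its stage costs from $\underline P$. Then $(1-\beta)J^*(\underline P)\le\bar c$.

## III. Exact value iteration

To confine the computation to a compact set without losing concavity, we add a fictitious *reset* selection $\star$, with
$$f(P,\star)=\underline P,\qquad g(\star)=G>0.$$
Lemma 1 holds trivially for $\star$. The constant $G$ is fixed in Proposition 4, which shows that our policy never resets.

Define the Bellman operator and the working region by
$$(TJ)(P)=\min_{S\in\mathcal S\cup\{\star\}}\{c(P,S)+\beta J(f(P,S))\},\tag{3}$$
$$\mathbb D=\{P\succeq\underline P:\operatorname{Tr}P\le\Gamma\},\qquad \Gamma=n\underline p+2G/\beta_0 .$$
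Let $\mathcal J$ be the class of real functions $J$ for which $J-\frac12\operatorname{Tr}$ is nondecreasing on $\{P\succeq\underline P\}$.

**Proposition 1.** For $J,J'\in\mathcal J$, the following hold.

(i) $TJ-\operatorname{Tr}$ is nondecreasing on $\mathbb S^n_+$, with values in $[\beta J(\underline P),\beta J(\underline P)+G]$.

(ii) Every minimizer in (3) satisfies $f(P,S)\in\mathbb D$.

(iii) If $J\le J'+s$ on $\mathbb D$, then $TJ\le TJ'+\beta s$ on $\mathbb S^n_+$.

(iv) The optimal cost $J^\circ$ with resets allowed satisfies $J^\circ\in\mathcal J$, $TJ^\circ=J^\circ$ and $\operatorname{Tr}\le J^\circ\le J^*$.

*Proof.* (i): Use the monotonicity of $f$, the bound $f\succeq\underline P$, and the availability of $\star$.

(ii): If $\operatorname{Tr}f(P,S)>\Gamma$, then $\beta J(f(P,S))>\beta J(\underline P)+G$, so resetting is strictly cheaper.

(iii): Evaluate both sides at a minimizer for $J'$ and apply (ii).

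(iv): Always resetting has finite cost. The cost of each schedule, minus $\operatorname{Tr}P_0$, is nonnegative and nondecreasing in $P_0$. Separating the first selection from the rest gives $TJ^\circ=J^\circ$. Allowing resets cannot increase the optimum. ∎

## IV. Approximate value iteration

### A. Mesh and parameters

We use the mesh and quantizer of [1]:
$$\mathbb M(R)=\mathbb S^n_+(R)\cap\epsilon\mathbb Z^{n\times n},\qquad \Theta(X)=\epsilon\operatorname{round}(X/\epsilon)+\epsilon nI.$$
The mesh has $O(\epsilon^{-d})$ points. Entrywise rounding has Frobenius error at most $\epsilon n/2$, so
$$\Theta(X)\succeq X,\qquad\|\Theta(X)-X\|_F\le h:=2\epsilon n^{3/2}.\tag{4}$$
The algorithm uses the constants
$$\kappa=\underline p/2,\qquad B=\Gamma+2G+n\underline p,\qquad R=1+\max\{\Gamma,B/\underline p\},$$
$$\nu=\frac{\|A\|^2R+\|W\|}{\underline p},\qquad \mu=\frac{\kappa}{R^2(1+\omega R)},\qquad \lambda=\frac{1+2R\nu}{\underline p}.$$
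Its one-step error and search radius are
$$\eta=\Big(\frac\lambda2+1+\frac1\mu\Big)h^2=O(\epsilon^2),\qquad r=\nu h+2\sqrt{\eta/\mu}=O(\epsilon).$$
Let $L=\lceil B\rceil$. From now on, $\epsilon$ is small enough that
$$L\eta\le1,\qquad\sqrt n(\lambda+1)h\le1.\tag{5}$$
This condition does not involve $\beta$.

### B. Modified Bellman backups

A *table* is a set of entries $(Z,a,Q)$, at most one for each $Z$. The *slope* $Z\succeq I$ and the *anchor* $Q\succeq\underline P$ lie in $\mathbb M(R)$, and $a$ is real. An entry represents the function
$$\varphi(P)=\langle Z,P\rangle+a-\kappa\log\det P.$$
For $k\ge1$, let $\hat J_k$ be the minimum of these functions over table $k$, and set
$$\bar v_k=\hat J_k(\underline P),\qquad \bar J_k=T\hat J_k.$$
Since $\nabla\varphi\succeq I/2$ on $\{P\succeq\underline P\}$, we have $\hat J_k\in\mathcal J$. Table $0$ is empty, and we set
$$\bar v_0=\frac{n\underline p+G+1}{1-\beta},\qquad\bar J_0(P)=\operatorname{Tr}P+G+\beta\bar v_0.$$

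The *pieces* of stage $k$ are the functions
$$\psi(P)=c(P,S)+\beta\varphi(f(P,S))+\kappa\log\det P,\tag{6}$$
one for each $S\in\mathcal S$ and each entry of table $k$, together with the reset piece $\operatorname{Tr}P+G+\beta\bar v_k+\kappa\log\det P$. For every $k\ge0$, their minimum on $P\succ0$ is $\bar J_k+\kappa\log\det$.

The *backup* of a piece $\psi$ at a mesh point $Q$ is the triple $(Z,a,Q)$ with
$$Z=\Theta(\nabla\psi(Q)),\qquad a=\psi(Q)-\langle Z,Q\rangle+h^2/\mu .\tag{7}$$
The gradient has the closed form (8) below.

### C. Modified value iteration and sensor selection

Table $k+1$ is produced from table $k$ by the following *sweep*.

1. At every $Q\in\mathbb M(R)$ with $Q\succeq\underline P$, back up the reset piece.
2. At every such $Q$ and for every $S\in\mathcal S$, back up (6) for each entry whose anchor is within Frobenius distance $r$ of $f(Q,S)$.
3. Discard the backups with $\operatorname{Tr}Z>R$. Among the remaining backups and the entries of table $k$, keep for each slope one with the smallest $a$.

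The stationary policy $\pi_k$ selects at $P$ a minimizer in $(T\hat J_k)(P)$.

## V. Analysis of modified value iteration

### A. Accuracy of a backup

Let $\mathbb K=\{P\succeq\underline P:\operatorname{Tr}P\le R\}$. This convex set contains $\mathbb D$ and all anchors.

**Lemma 2.** Every piece is concave on $P\succ0$ and has $\nabla\psi\succeq I$. On $\mathbb K$, its Hessian has eigenvalues in $[-\lambda,-\mu]$, and $f(\cdot,S)$ is $\nu$-Lipschitz in the Frobenius norm.

*Proof.* Consider (6) for an entry with slope $Z'$. Abbreviate $M=M(P)$, $f=f(P,S)$ and $\theta=\theta(P)$, and set
$$F=fM^{-1}A,\qquad Y=A^\top(M^{-1}-M^{-1}fM^{-1})A.$$
Let dots denote derivatives in a symmetric direction $X$. Differentiating the matrix inverses gives
$$\dot f=FXF^\top,\qquad \ddot f=-2FXYXF^\top.$$
Consequently,
$$\nabla\psi=I+\kappa P^{-1}+\beta F^\top(Z'-\kappa f^{-1})F,\tag{8}$$
$$\ddot\psi=-\kappa\|P^{-1/2}XP^{-1/2}\|_F^2+\beta\kappa\|f^{-1/2}FXF^\top f^{-1/2}\|_F^2-2\beta\langle Z'-\kappa f^{-1},FXYXF^\top\rangle.\tag{9}$$
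We have $0\preceq Z'-\kappa f^{-1}\preceq RI$, so $\nabla\psi\succeq I$. From (2) and $f\preceq M$,
$$FPF^\top\preceq\theta fM^{-1}f\preceq\theta f,\qquad0\preceq Y\preceq P^{-1}.$$
Thus $\|f^{-1/2}FP^{1/2}\|^2\le\theta$, and the second term of (9) is at most $\theta^2$ times the magnitude of the first. The third term is nonpositive. Hence
$$\ddot\psi\le-\kappa(1-\theta)\|X\|_F^2/\|P\|^2,$$
which proves concavity and the bound $-\mu$ on $\mathbb K$.

On $\mathbb K$ we have $\underline pFF^\top\preceq f\preceq M$, so $\|F\|^2\le\nu$. This gives the Lipschitz bound. It also gives
$$\ddot\psi\ge-(\kappa/\underline p^2+2R\nu/\underline p)\|X\|_F^2\ge-\lambda\|X\|_F^2.$$
For the reset piece, the same formulas hold with $F=0$. ∎

**Lemma 3.** Let $(Z,a,Q)$ be the backup of $\psi$ at $Q\in\mathbb K$. For $P\in\mathbb K$,
$$\langle Z,P\rangle+a-\psi(P)\ge\tfrac\mu4\|P-Q\|_F^2 .$$
If $\|P-Q\|_F\le h$, the left side is at most $\eta$.

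*Proof.* The left side equals
$$\big[\psi(Q)+\langle\nabla\psi(Q),P-Q\rangle-\psi(P)\big]+\langle Z-\nabla\psi(Q),P-Q\rangle+h^2/\mu.$$
Put $x=\|P-Q\|_F$. By Lemma 2 and (4), this lies between $\frac\mu2x^2-hx+h^2/\mu$ and $\frac\lambda2x^2+hx+h^2/\mu$. Both claims follow, since $hx\le\frac\mu4x^2+h^2/\mu$. ∎

**Lemma 4.** Let $\psi$ be a piece of stage $k$ that is minimal at $P\in\mathbb D$. Then $\operatorname{Tr}\nabla\psi(P)\le B/\underline p$, and
$$\bar J_k((1+e)P)\le\bar J_k(P)+eB\qquad(e\ge0).$$

*Proof.* The function $\bar J_k-\operatorname{Tr}$ varies by at most $G$. Also $\psi\ge\bar J_k+\kappa\log\det$, with equality at $P$. By concavity,
$$\tfrac12\langle\nabla\psi(P),P\rangle\le\psi(P)-\psi(P/2)\le\Gamma/2+G+\kappa n\log2\le B/2.$$
The first claim follows from $P\succeq\underline P$ and $\nabla\psi\succeq0$. The second follows from $\psi((1+e)P)\le\psi(P)+eB$ and the monotonicity of $\log\det$. ∎

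### B. Comparison of value iteration sequences

The next result shows that the restriction to nearby anchors in step 2 loses nothing that is needed.

**Proposition 2.** For every $k\ge1$, table $k$ is nonempty and the following hold.

(i) $\hat J_k\le\bar J_{k-1}+\eta$ on $\mathbb D$.

(ii) Every entry $(Z,a,Q)$ of table $k$ satisfies $\varphi(P)\ge\bar J_{k-1}(P)+\frac\mu4\|P-Q\|_F^2$ on $\mathbb D$.

(iii) $\bar J_k\le\bar J_{k-1}$ on $\mathbb S^n_+$.

*Proof.* We argue by induction, passing from $k\ge0$ to $k+1$. Nothing is assumed when $k=0$.

(i): Fix $P\in\mathbb D$ and a piece $\psi$ of stage $k$ that is minimal at $P$. Let $Q=\Theta(P)$. By (4) and (5), $Q\in\mathbb M(R)$ and $Q\succeq\underline P$.

We claim that the sweep backs up $\psi$ at $Q$. This is clear for the reset piece, which is the only piece when $k=0$. Otherwise, $\psi$ comes from a selection $S$ and an entry with some anchor $Q'$. Proposition 1(ii) gives $f(P,S)\in\mathbb D$, and the entry is minimal at $f(P,S)$. Statements (i) and (ii) for table $k$ therefore give
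$$\tfrac\mu4\|f(P,S)-Q'\|_F^2\le\eta.$$
By the Lipschitz bound, $\|f(Q,S)-Q'\|_F\le r$. This proves the claim.

By Lemmas 2 and 4, the slope of this backup satisfies $Z\succeq I$ and
$$\operatorname{Tr}Z\le B/\underline p+\sqrt n(\lambda+1)h\le R.$$
Table $k+1$ thus contains an entry with this slope and no larger intercept. Lemma 3 gives $\hat J_{k+1}(P)\le\bar J_k(P)+\eta$.

(ii): For new entries, use Lemma 3 and $\psi\ge\bar J_k+\kappa\log\det$. For retained entries, use (ii) and (iii) for table $k$.

(iii): If $k\ge1$, then $\hat J_{k+1}\le\hat J_k$ by step 3. If $k=0$, then (i) gives $\bar v_1\le n\underline p+G+\beta\bar v_0+1=\bar v_0$. Hence $\bar J_1\le\operatorname{Tr}+G+\beta\bar v_1\le\bar J_0$. ∎

We now have $\bar J_{k-1}\le\hat J_k\le\bar J_{k-1}+\eta$ on $\mathbb D$. By Proposition 1(iii),
$$T\bar J_{k-1}\le\bar J_k\le T\bar J_{k-1}+\eta\quad\text{on }\mathbb S^n_+.\tag{10}$$
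Along a trajectory of $\pi_k$, every successor lies in $\mathbb D$, where $\hat J_k\ge\bar J_k$. Hence
$$\bar J_k(P_t)\ge c(P_t,S_t)+\beta\bar J_k(P_{t+1}).\tag{11}$$
Since $\bar J_0\le J^\circ+\bar v_0$, iterating (10) gives $\bar J_k\le J^\circ+\eta/(1-\beta)+\beta^k\bar v_0$.

Let $k_0$ be the least integer $k\ge L$ with $\beta^k(n\underline p+G+1)\le\eta$. For $k\ge k_0$,
$$\bar J_k\le J^\circ+\frac{2\eta}{1-\beta},\qquad(1-\beta)\bar J_k(\underline P)\le b:=\bar c+2.\tag{12}$$

### C. Upper bound of $\bar J_k$ and removal of the reset

To exclude resets, we need a bound on the growth of $\bar J_k$ that depends on neither $\beta$ nor $G$.

**Proposition 3.** Let $K=(b+1)(1+\omega b)/\underline p$. For $k\ge k_0$ and $P\succeq0$,
$$\bar J_k(P)\le\bar J_k(\underline P)+K\operatorname{Tr}P+1.$$

*Proof.* Start from $P_0=\underline P$. For $t<L$, let $S_t$ be a minimizer in $(T\bar J_{k-t-1})(P_t)$. The trajectory stays in $\mathbb D$, and (10) gives
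$$\bar J_k(\underline P)\ge\sum_{s<t}\beta^sc(P_s,S_s)+\beta^t\bar J_{k-t}(P_t)\qquad(t\le L).\tag{13}$$
Since $\bar J_{k-t}(P_t)\ge\bar J_k(\underline P)$, (12) yields
$$\sum_{s<t}\beta^s(p_s-b)\le0\qquad(t\le L).\tag{14}$$

Apply the same selections from $P'_0=P$. Set $e_0=\operatorname{Tr}P/\underline p$ and $e_{s+1}=\theta(P_s)e_s$. Lemma 1 gives $P'_s\preceq(1+e_s)P_s$.

Let $E=\sum_{s<L}\beta^se_s$. The sequence $e_s$ is nonnegative and nonincreasing, so (14) and summation by parts give $\sum_{s<L}\beta^se_sp_s\le bE$. Moreover, $e_s/(1+\omega p_s)=e_s-e_{s+1}$. By Cauchy–Schwarz,
$$E^2\le\sum_{s<L}\beta^se_s(1+\omega p_s)\cdot\sum_{s<L}\frac{\beta^se_s}{1+\omega p_s}\le(1+\omega b)Ee_0.$$
Thus $E\le(1+\omega b)e_0$. We also have $\beta^Le_L\le E/L$.

Iterate the upper bound in (10) along $P'_s$, subtract (13) with $t=L$, and apply Lemma 4 at $P_L$. This gives
$$\bar J_k(P)-\bar J_k(\underline P)\le bE+L\eta+\beta^Le_LB\le(b+1)E+1,$$
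which is the claim. ∎

Lemma 5 in the Appendix supplies a fixed sequence of $\ell$ real selections that brings the trace below a constant $\gamma_1$. It also shows that every schedule regularly passes a time at which inserting this sequence costs little.

**Proposition 4.** There are constants $G_0$ and $\gamma_3$, independent of $G$, with the following property. If $G\ge G_0$, $k\ge k_0+\ell$ and $P_0\in\mathbb S^n_+(\gamma)$, then $\pi_k$ never resets and $p_t\le\gamma_3$ for all $t$.

*Proof.* Take $H$ and $b_\tau$ from Lemma 5 with $\tau=\beta_0^\ell/(2\ell)$. Suppose that none of $S_0,\dots,S_{u-1}$ is a reset. We bound $p_u$ and then show that $S_u\ne\star$. The proposition follows by induction on $u$.

If $u\ge H+\ell$, extend these selections arbitrarily and apply Lemma 5 with $s=u-H-\ell$. It gives a time $t$ with $u-H\le t+\ell\le u$, and a modified trajectory $P'$. By (11) and Proposition 1(i),
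$$\bar J_k(P_t)\ge\sum_{j<\ell}\beta^jp_{t+j}+\beta^\ell\big(\bar J_k(\underline P)+p_{t+\ell}-n\underline p\big).$$
By (10) along $P'$ and Proposition 3,
$$\bar J_k(P_t)\le\sum_{j<\ell}\beta^j(p'_{t+j}+\bar g+1)+\beta^\ell\bar J_{k-\ell}(\underline P)+K\gamma_1+1.$$
From (10) and Proposition 1(i), $\beta^\ell\bar J_{k-\ell}(\underline P)\le\bar J_k(\underline P)$. From (12), $(1-\beta^\ell)\bar J_k(\underline P)\le\ell b$. Combining these with Lemma 5,
$$\beta^\ell p_{t+\ell}\le\ell\tau p_{t+\ell}+\ell(b_\tau+\bar g+1+b)+n\underline p+K\gamma_1+1.$$
By the choice of $\tau$, $p_{t+\ell}\le\gamma_2$ for a constant $\gamma_2$ independent of $G$.

Whether or not $u\ge H+\ell$, the trace is therefore at most $\max\{\gamma,\gamma_2\}$ at some time in $[u-H-\ell,u]$. Since $p_{t+1}\le\|A\|^2p_t+\operatorname{Tr}W$, we get $p_u\le\gamma_3$, with $\gamma_3$ independent of $G$.

If $S_u=\star$, then (11), (12) and Proposition 3 give
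$$G+\bar J_k(\underline P)-b\le\bar J_k(P_u)\le\bar J_k(\underline P)+K\gamma_3+1.$$
This is impossible for $G\ge G_0:=b+K\gamma_3+2$. ∎

If $A$ is Schur stable, the unconditional covariance of $x_t$ gives the explicit choice
$$\gamma_3=\gamma\sup_t\|A^t\|^2+\sum_{t\ge0}\operatorname{Tr}\big(A^tW(A^t)^\top\big).\tag{15}$$

### D. Cost of a sweep

We count arithmetic operations, roundings and logarithms at unit cost.

**Proposition 5.** Let $d_A=\operatorname{rank}(A)(\operatorname{rank}(A)+1)/2$. A sweep takes $O(|\mathcal S|\epsilon^{-d-\min\{d_A,d-d_A\}})$ operations. This is $O(|\mathcal S|\epsilon^{-d})$ for invertible $A$, and $O(|\mathcal S|\epsilon^{-3d/2})$ for every $A$.

*Proof.* Group the entries by anchor. Since $r=O(\epsilon)$, each pair $(Q,S)$ inspects $O(1)$ groups. A backup takes $O(1)$ operations, so it suffices to count the backups of step 2. We do this in two ways.

First, by (8), the slopes anchored at $Q'$ lie within $h$ of the affine space $\{I+\kappa Q'^{-1}+A^\top XA:X=X^\top\}$, which has dimension $d_A$. Each group thus has $O(\epsilon^{-d_A})$ entries.

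Second, suppose $Q_1$ and $Q_2$ are paired with the same $S$ and the same entry. Write $M_i=M(Q_i)$ and $f_i=f(Q_i,S)$. Then
$$A(Q_1-Q_2)A^\top=M_1f_1^{-1}(f_1-f_2)f_2^{-1}M_2$$
has Frobenius norm at most $2r\nu^2$. The map $X\mapsto AXA^\top$ has rank $d_A$ on symmetric matrices. Hence each selection and entry are paired with $O(\epsilon^{-(d-d_A)})$ mesh points. ∎

### E. Main results

**Theorem 1.** Let $W$ and all $V_S$ be positive definite, and let Assumption 1 hold. Take $G=G_0$ and any $\epsilon$ satisfying (5). For all $\beta\in[\beta_0,1)$, $k\ge k_0+\ell$ and $P\in\mathbb S^n_+(\gamma)$,
$$0\le\bar J_k(P)-J^*(P)\le\frac{2\eta}{1-\beta}=4n^3\Big(\lambda+2+\frac2\mu\Big)\frac{\epsilon^2}{1-\beta}.$$
Here $\lambda$ and $\mu$ are independent of $\beta$ and $\epsilon$. The table has $O(\epsilon^{-d})$ entries, and $k_0+\ell=O(\log(1/\epsilon)/(1-\beta))$.

*Proof.* The upper bound follows from (12) and $J^\circ\le J^*$. By Proposition 4, $\pi_k$ generates a schedule in $\mathcal S$. By (10), $\bar J_k\ge0$. Iterating (11) therefore shows that this schedule costs at most $\bar J_k(P)$, which gives the lower bound. The last two claims follow from the definitions of a table and of $k_0$. ∎

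Let $J^{\pi_k}$ be the discounted cost of $\pi_k$. Let $J^*_{\rm av}$ be the infimum, over all schedules and initial covariances, of $\liminf_{u\to\infty}\frac1u\sum_{t<u}c(P_t,S_t)$.

**Theorem 2.** Under the hypotheses of Theorem 1, from every $P\in\mathbb S^n_+(\gamma)$ the policy $\pi_k$ uses only selections in $\mathcal S$, keeps $p_t\le\gamma_3$, and satisfies
$$J^*(P)\le J^{\pi_k}(P)\le\bar J_k(P)\le J^*(P)+\frac{2\eta}{1-\beta}.$$
Its average cost satisfies
$$\limsup_{u\to\infty}\frac1u\sum_{t<u}c(P_t,S_t)\le J^*_{\rm av}+2\eta+(1-\beta)(\Gamma+G).$$
In particular, for small $\epsilon$, the choice $\beta=1-\epsilon^2$ gives average-cost error $O(\epsilon^2)$.

*Proof.* Only the average-cost bound remains to be shown. By (11), (12) and Proposition 1(i), along $\pi_k$ we have
$$c(P_t,S_t)\le\bar J_k(P_t)-\bar J_k(P_{t+1})+(1-\beta)\big(J^\circ(\underline P)+\Gamma+G\big)+2\eta.$$
The first two terms telescope, so it suffices to prove $(1-\beta)J^\circ(\underline P)\le J^*_{\rm av}$. Along any schedule, Bellman's equation gives
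$$c(P_t,S_t)\ge J^\circ(P_t)-J^\circ(P_{t+1})+(1-\beta)J^\circ(\underline P).$$
Sum over $t<u$ and use $J^\circ(P_u)\le c(P_u,S_u)+G+J^\circ(\underline P)$. This yields
$$\sum_{t\le u}c(P_t,S_t)\ge u(1-\beta)J^\circ(\underline P)-G-J^\circ(\underline P).$$
Dividing by $u+1$ and letting $u\to\infty$ completes the proof. ∎

Thus $O(\delta^{-d/2})$ entries give error $\delta/(1-\beta)$, uniformly in $\beta\in[\beta_0,1)$. For $n=3$, the mesh grows like $\delta^{-3}$ instead of $\delta^{-6}$.

**Remark 1.** The analysis in [1] concerns the optimum $J^*_\gamma$ under the hard constraint $p_t\le\gamma$. It equals $J^*$ wherever an optimal trajectory of (1) respects the constraint. We make no second-order claim when the constraint is active.

A first-order bound with slack does hold for every $A$. Along any schedule, the rounded covariances $\tilde P_{t+1}=\Theta(f(\tilde P_t,S_t))$, $\tilde P_0=P_0$, satisfy
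$$P_t\preceq\tilde P_t\preceq(1+2\epsilon n\omega)P_t+2\epsilon nI.$$
This follows by induction, because the upper bound implies $M(\tilde P_t)\preceq(1+2\epsilon n\omega)M(P_t)$. Put $\Delta=2\epsilon n(n+\omega\gamma)$. The value $\tilde J$ computed by the method of [1] on $\mathbb M(\gamma+\Delta)$ then obeys
$$J^*_{\gamma+\Delta}\le\tilde J\le J^*_\gamma+\Delta/(1-\beta).$$

**Remark 2.** Our constants depend on the system, whereas the constant stated in [1] does not. However, Lemma 3 of [1] uses $\operatorname{Tr}(AXA^\top)\le\operatorname{Tr}X$, which Schur stability does not imply, and the stated bound can fail.

Take $n=2$, $A=\begin{pmatrix}0&6\\0&0\end{pmatrix}$, $W=I$, $\beta=1/2$ and $\gamma=200$. Let there be one sensor, with $C=V=I$ and price $500$, and let the empty selection be free. The assumptions of [1] hold, reading its Assumption 2 as a trace bound. Let $1/\epsilon$ be an integer and $P_0=0$. Neither the exact nor the rounded problem uses the sensor. The exact traces are $0,2,38,38,\dots$, and rounding multiplies them by $1+2\epsilon$. The error is exactly $40\epsilon$, while the stated bound is $32\epsilon$. The example also shows that the values computed in [1] are only first-order accurate.

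## VI. Optimality of the exponent

Define the error of the best library of $N$ schedules by
$$\mathcal E(N)=\inf_{|\Sigma|\le N}\ \sup_{P\in\mathbb S^n_+(\gamma)}\Big(\min_{\sigma\in\Sigma}J_\sigma(P)-J^*(P)\Big).$$
This quantity limits every method whose estimate dominates the cost of a stored schedule. For example, run the method of [1] with any $N$ mesh points and any upward quantizer. Following the minimizers through the mesh gives one schedule per mesh point, whose cost is at most the computed value. Allowing for the first selection, the error of the computed value function is at least $\mathcal E(N|\mathcal S|)$.

**Theorem 3.** Fix $n$ and $\beta\in(0,1)$.

(i) Under Assumption 1, $O(|\mathcal S|\delta^{-d/2})$ schedules achieve error $\delta$ as $\delta\to0$.

(ii) Let $\gamma=2n$ and $\alpha>0$. There is $c_\alpha>0$ such that, for every $N\ge2$, some system has
$$\mathcal E(N)\ge c_\alpha N^{-2/d-\alpha}.$$
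This system has $A=I/\sqrt2$, $W=\frac32I$, and $O_{n,\beta,\alpha}(\log N)$ vector-valued sensors, of which exactly one is used at a time. It satisfies $\frac14I\preceq\Lambda_S\preceq I$ and $g\le n$.

By (15), the constants in Theorems 1, 2 and 3(i) are bounded uniformly over the systems in (ii). The exponents therefore match on this family.

*Proof.* (i): Apply Theorems 1 and 2 with $\gamma'=\max\{\gamma,\|A\|^2\gamma+\operatorname{Tr}W\}$ in place of $\gamma$, and let $\mathbb D'=\mathbb D\cap\mathbb S^n_+(\gamma')$. Each entry function $\varphi$ is convex and dominates $J^*$ on $\mathbb D'$.

Each $J_\sigma$ is concave, since $f$ is monotone and concave. On $P\succ0$ it is, by Lemma 1, either identically infinite or finite, and in the latter case it is continuous. The sets $\{P\in\mathbb D':J_\sigma(P)\ge\varphi(P)+\eta\}$ are thus compact and convex, and their intersection over $\sigma$ is empty. By Helly's theorem, at most $d+1$ of them already have empty intersection.

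Collect these schedules for every entry, and prefix each with every $S\in\mathcal S$. For $P\in\mathbb S^n_+(\gamma)$, we have $\bar J_k(P)=c(P,S)+\beta\varphi(f(P,S))$ for some entry and some $S\in\mathcal S$ with $f(P,S)\in\mathbb D'$. The library therefore has error at most $3\eta/(1-\beta)$. It contains at most $(d+1)|\mathcal S||\mathbb M(R)|$ schedules.

(ii): We construct many initial covariances that require different opening selections.

*The cost.* Index the sensors by symmetric matrices $U$ with $\|U\|_F\le1/60$, to be specified below. Set
$$\Lambda_U=\tfrac12I-U,\qquad g(U)=\chi\operatorname{Tr}\Lambda_U,\qquad\chi=\frac{8\beta}{8-\beta}.$$
Such a sensor is realized by $C_U=\Lambda_U^{1/2}$ and $V_U=I$. In the coordinates $X_t=P_t^{-1}-I$, the recursion is
$$X_{t+1}=\Psi(X_t)-U_t,\qquad\Psi(x)=\frac{x}{8+6x},$$
where scalar functions act on eigenvalues. The ball $\|X\|\le1/2$ is invariant.

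Substitute $\Lambda_{U_t}=\frac12I+X_{t+1}-\Psi(X_t)$ into the cost, and use $\chi/\beta=1+\chi/8$. Up to a term that depends only on $P_0$, the cost of a schedule is
$$\sum_{t\ge1}\beta^t\operatorname{Tr}\phi(X_t),\qquad\phi(x)=x^2\Big(\frac1{1+x}+\frac{3\chi}{32+24x}\Big).\tag{16}$$
On the invariant ball, $\frac12\|X\|_F^2\le\operatorname{Tr}\phi(X)\le3\|X\|_F^2$.

*The sensors.* Fix integers $q\ge2$ and $k\ge1$, and an orthonormal basis of the symmetric matrices. Let $\mathcal D$ be the set of $q^d$ matrices whose coordinates all lie in $\{(q+i)/(2q\sqrt d):1\le i\le q\}$. Their Frobenius norms lie in $(1/2,1]$. Put
$$\vartheta=\frac1{400q\sqrt d},\qquad s_j=\frac{\vartheta^{j-1}}{60}.$$
The $kq^d+1$ sensors are $U=0$ and $U=s_jD$ for $1\le j\le k$ and $D\in\mathcal D$.

The distance from $s_jD$ to another sensor of the same level is at least $s_j/(2q\sqrt d)$. Its distance to any remaining sensor is at least $s_j/4$. Both bounds are at least $100s_{j+1}$.

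*The initial covariances.* For $(D_1,\dots,D_k)\in\mathcal D^k$, define backward
$$X_k=0,\qquad X_{j-1}=\Psi^{-1}(X_j+s_jD_j).$$
The function $\Psi^{-1}(y)=8y/(1-6y)$ has magnitude at most $10|y|$ for $|y|\le1/30$. Induction gives $\|X_j\|_F\le20s_{j+1}$. In particular $\|X_0\|\le1/3$, so $P_0=(I+X_0)^{-1}\in\mathbb S^n_+(2n)$.

The schedule $(s_1D_1,\dots,s_kD_k,0,0,\dots)$ follows this trajectory and then stays at $X=0$. Its terms of (16) with $t\ge j$ sum to at most
$$\frac{1200\beta^js_{j+1}^2}{1-\vartheta^2}\le1400\beta^js_{j+1}^2.$$
Suppose another schedule first differs from it in the $j$th selection, with $j\le k$. Its state satisfies $\|X'_j\|_F\ge80s_{j+1}$, so its $j$th term alone is at least $3200\beta^js_{j+1}^2$. Its cost therefore exceeds the optimum by at least
$$1800\beta^js_{j+1}^2\ge\tfrac12(\beta\vartheta^2)^k.$$

A library of fewer than $q^{dk}$ schedules misses one of the $q^{dk}$ prefixes, and so has at least this error. Choose $q$ so large that $\beta/(400^2d)\ge q^{-d\alpha}$, and let $k$ be least with $q^{dk}>N$. Then $\mathcal E(N)\ge\frac12(q^dN)^{-2/d-\alpha}$, and $kq^d+1=O(\log N)$. ∎

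## VII. Conclusion and future work

Adding a log-determinant potential and quantizing gradients gives a second-order value iteration for sensor selection without hard covariance constraints. It applies whenever the noise covariances are positive definite and a bounded schedule exists. Its exponent cannot be improved by storing schedules.

The guarantees are asymptotic in $\epsilon$. The constants are conservative, and we have not tested the method numerically. For systems that are not Schur stable, $G_0$ comes from a compactness argument, and a closed-form bound would be useful. The best rate under an active trace constraint remains open here. So does the best exponent for one fixed system, since the sensor set in Theorem 3(ii) grows with $N$.

## Appendix

### A. Supplementary results

The following lemma concerns the original system only. It involves neither $\beta$ nor the reset.

**Lemma 5.** Under Assumption 1, there are a sequence $S^\circ_0,\dots,S^\circ_{\ell-1}$ in $\mathcal S$, with $\ell\ge1$, and a constant $\gamma_1$ such that every $\tau>0$ admits constants $H$ and $b_\tau$ with the following property.

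For every schedule, every $P_0\in\mathbb S^n_+(\gamma)$ and every $s\ge0$, there is $t\in[s,s+H]$ such that replacing $S_t,\dots,S_{t+\ell-1}$ by this sequence gives a trajectory $P'$ with
$$p'_{t+\ell}\le\gamma_1,\qquad p'_{t+j}\le p_{t+j}+\tau p_{t+\ell}+b_\tau\quad(0\le j<\ell).$$

*Proof.* For a random vector $\xi$, let $|\xi|_t$ be the root mean square error of $\mathbb E[\xi\mid y_1,\dots,y_t]$ under the original schedule. This is a seminorm, it is nonincreasing in $t$, and it is at most the $L^2$ norm. Also $p_t=|x_t|_t^2$.

Let $\Pi$ be the spectral projection of $A$ for the eigenvalues of modulus at least one. The process $(I-\Pi)x_t$ has stable dynamics. Its $L^2$ norm is therefore bounded uniformly over $t$ and $P_0\in\mathbb S^n_+(\gamma)$.

*Step 1: the sequence.* Let $(S^\circ_t)$ be the schedule of Assumption 1, with covariances $P^\circ_t$. Suppose $C_{S^\circ_t}A^{t+1}z=0$ for all $t\ge0$, and put $z_t=A^tz$. By (2),
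$$z_{t+1}^\top(P^\circ_{t+1})^{-1}z_{t+1}=z_t^\top A^\top M(P_t^\circ)^{-1}Az_t\le\theta(P^\circ_t)\,z_t^\top(P^\circ_t)^{-1}z_t.$$
Since $P^\circ_t$ is bounded, $z_t\to0$, and so $\Pi z=0$. By finite dimensionality, the first $\ell$ of these linear conditions imply all the others, for some $\ell\ge1$. Hence there are matrices $\Xi_j$ with
$$\Pi=\sum_{j<\ell}\Xi_jC_{S^\circ_j}A^{j+1}.$$
Apply the sequence at any time $t$, and call the resulting measurements $y'$. Then $A^\ell\sum_{j<\ell}\Xi_jy'_{t+j+1}$ differs from $\Pi x_{t+\ell}$ by a fixed linear function of the noises in these $\ell$ steps. Together with the bound on $(I-\Pi)x_{t+\ell}$, this gives $p'_{t+\ell}\le\gamma_1$.

The matrix $A$ is invertible on the range of $\Pi$. Thus $\Pi x_{t+j}$ is a fixed linear function of $x_{t+\ell}$ and at most $\ell$ process noises. Consequently there is $b_1\ge1$, independent of $\tau$, such that
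$$|x_{t+j}|_t\le b_1\big(|x_{t+\ell}|_t+1\big)\qquad(0\le j\le\ell).\tag{17}$$
Set $\rho=\min\{1,\tau/(56b_1^2)\}$.

*Step 2: a window with little new information.* Write the stacked measurements $y_{s+1},\dots,y_{s+i}$ as $O_iAx_s+\zeta_i$. The noise $\zeta_i$ is independent of $x_s$ and the earlier measurements. Because it contains $O_iw_s$, its covariance $\Omega_i$ satisfies $\Omega_i\succ0$ and $\Omega_i\succeq O_iWO_i^\top$.

The information about $x_s$ in these measurements is
$$Y_i=A^\top O_i^\top\Omega_i^{-1}O_iA\preceq A^\top W^{-1}A.$$
It depends only on $S_s,\dots,S_{s+i-1}$ and is nondecreasing in $i$, so it converges to a limit $Y_\infty$. Every $Y_i$ vanishes on $\ker Y_\infty$, and $Y_\infty$ is positive definite on the orthogonal complement. For all large $i$, therefore,
$$Y_{i+\ell}\preceq(1+\rho)^2Y_i.\tag{18}$$
For each $i$, condition (18) depends on finitely many selections, and $\mathcal S$ is finite. By König's lemma, there is $H$ such that every schedule satisfies (18) for some $i\le H$. Fix this $i$ and let $t=s+i$.

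*Step 3: comparison.* The covariance of $x_s$ given $y_1,\dots,y_{s+i}$ is $P_s^{1/2}(I+P_s^{1/2}Y_iP_s^{1/2})^{-1}P_s^{1/2}$. By (18), every matrix $\Xi$ satisfies
$$|\Xi x_s|_t\le(1+\rho)|\Xi x_s|_{t+\ell}.$$
For $0\le j\le\ell$, the vector $x_{t+j}-A^{i+j}x_s$ has $L^2$ norm at most a constant $b_2$, which depends on $H$. Hence
$$|x_{t+j}|_t\le(1+\rho)|x_{t+j}|_{t+\ell}+3b_2\le(1+\rho)\sqrt{p_{t+j}}+3b_2.\tag{19}$$
Both $p_{t+j}$ and $p'_{t+j}$ are at most $|x_{t+j}|_t^2$. Combining (17) with (19) for $j=\ell$ gives
$$p_{t+j}\le8b_1^2p_{t+\ell}+2b_1^2(3b_2+1)^2.$$
Squaring (19) and using $(1+\rho)^3\le1+7\rho$ gives
$$p'_{t+j}\le p_{t+j}+7\rho\,p_{t+j}+9(1+1/\rho)b_2^2.$$
Since $56\rho b_1^2\le\tau$, the last two inequalities prove the lemma. ∎
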